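# Equidistant Patterns as Extremal Cases of the Phase Transition in Modern Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Modern Hopfield Network (MHN) storing $N$ equidistant patterns acquires pattern-specific minima when its effective inverse temperature exceeds a critical value $\beta_c(N)=\ln N+\ln\ln N+1+o(1)$. This paper asks whether that solvable network is a favourable or an unfavourable case, and shows for $N\ge4$ that it is both. Among equal-norm patterns with a given minimal separation, it is the hardest to retrieve. If every pair has effective inverse temperature above $\beta_c$, then every pattern flows to a minimum of its own, and no smaller constant suffices. Among patterns with a given maximal norm, the centred equidistant set is the easiest to retrieve, provided that retrieval means a Softmax weight of at least $\omega\ge0.9$. For fixed $\omega\in[0.9,1)$, the optimal capacity for unit patterns in unrestricted dimension is therefore $(1+o(1))e^{\beta-1}/\beta$. A restriction on $\omega$ is necessary: for $1/2<\omega<e^{-1/2}$ and large $\beta$, orthogonal polygons store more patterns than any simplex.

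## 1 Introduction

The Hopfield Network [1] stores data as minima of an energy function. Higher-order and exponential interactions enlarge its capacity [2, 3], and lead to the Modern Hopfield Network (MHN), whose update rule is the attention operation of Transformers [4]. Whether an MHN acts as a memory depends on its inverse temperature $\beta$. When $\beta$ is small, all patterns share one minimum.

Koulischer et al. [5] located the onset of memory for equidistant patterns of equal norm. The dynamics then reduce to the iterated Softmax [6], governed by one effective inverse temperature, and pattern-specific minima appear at a computable value $\beta_c(N)$. The same configuration underlies the mean-field Potts model [7] and a well-studied Gaussian mixture [8]. A similar transition was observed in [5] for MNIST digits, and the definition of an effective temperature for such data was left open.

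For general patterns, the available results are of other kinds. Ramsauer et al. [4] give a sufficient separation condition for retrieval. Related sufficient conditions are derived in [9] and, for Gaussian mixtures, in [10]. Lucibello and Mézard [11] compute the exponential growth rate of the capacity for random patterns. Schimmenti and Ciarchi [12] give spectral criteria for the stability of a given fixed point. Hu, Wu and Liu [13] define capacity through a separation inequality, which turns its optimisation into a spherical code problem. To our knowledge, none of these determines the exact worst or best case at a given $N$.

This paper asks where the equidistant network stands among all networks with $N\ge4$ patterns. At a given minimal separation of equal-norm patterns, it turns out to be the worst case. This makes $\beta_c(N)$ the optimal universal separation threshold and provides an effective temperature for non-equidistant patterns. At a given norm it is the best case, as long as a Softmax weight of at least $0.9$ is demanded. Together, the two results fix the optimal capacity at that accuracy in high dimension, including its constant factor.

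## 2 Theoretical considerations on extremal pattern sets in MHNs

**Modern Hopfield Networks**

Let $x_1,\dots,x_N\in\mathbb R^d$ be the columns of $X$. Throughout, $N\ge4$ and $n=N-1$. The energy and the update rule are

$$E(\xi)=-\frac1\beta\ln\sum_{i=1}^Ne^{\beta x_i^T\xi}+\frac12\xi^T\xi,\qquad \xi'=Xp(\xi),\qquad p(\xi)=\operatorname{softmax}(\beta X^T\xi).$$

Fixed points are the critical points of $E$. The Hessian is $I-\beta\operatorname{Cov}_{p(\xi)}(x)\preceq I$, and $\xi'=\xi-\nabla E(\xi)$, so

$$E(\xi')\le E(\xi)-\tfrac12\|\xi'-\xi\|^2.\tag{1}$$

A fixed point $\xi$ is said to *retrieve $x_i$ with weight* $p_i(\xi)$.

**Equidistant patterns and the critical inverse temperature**

For patterns of a common norm $\|x\|$, with angles $\theta_{jk}$, every pair has its own effective inverse temperature

$$D_{jk}=\beta\|x\|^2(1-\cos\theta_{jk})=\tfrac\beta2\|x_j-x_k\|^2 .$$

Let $\beta_{\min}$ and $\beta_{\max}$ be the smallest and largest of these over $j\neq k$.

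In the equidistant network they all equal one number $\beta_{\rm eff}$, and the update is $p'=\operatorname{softmax}(\beta_{\rm eff}\,p)$ [5]. At a fixed point, $\ln p_i-\beta_{\rm eff}p_i$ does not depend on $i$, so $p$ takes at most two values. A fixed point of weight $P>1/2$ therefore has all other entries equal to $(1-P)/n$. It exists exactly when

$$\beta_{\rm eff}=B(P):=\frac{n}{NP-1}\ln\frac{nP}{1-P}.$$

The function $B$ decreases up to a point $p_c$ and increases afterwards. The pair $p_c$ and $\beta_c=B(p_c)$ solves the critical equations of [5]. Appendix A shows that

$$p_c>\tfrac58,\qquad \beta_c>3.2,\qquad B(P)P(1-P)\le\frac nN\quad\text{for }P\ge p_c,\tag{2}$$

with equality in the last relation at $P=p_c$. It also shows that, as $N\to\infty$,

$$p_c\to1,\qquad \beta_c=\ln N+\ln\ln N+1+o(1).\tag{3}$$

Note that $\beta_c$ marks the birth of the pattern-specific fixed points. The uniform state remains stable until $\beta_{\rm eff}=N$.

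In any network, a fixed point with $p_i\ge p_c$ will be called a *retrieval state* of $x_i$.

**Effective inverse temperature of arbitrary equal-norm patterns**

**Theorem 1.** *Consider $N\ge4$ patterns of equal norm, in any dimension.*

*(a) If $\beta_{\min}>\beta_c$, then every pattern $x_i$ has exactly one retrieval state. It is a non-degenerate local minimum of $E$, and the update rule started at $x_i$ converges to it. Its weight satisfies $B(p_i)\ge\beta_{\min}$, with equality only if the patterns are equidistant.*

*(b) Every retrieval state satisfies $B(p_i)\le\beta_{\max}$. In particular, there is none if $\beta_{\max}<\beta_c$.*

Equidistant patterns show that the constant $\beta_c$ is optimal in both parts. The quantity $B(p_i)$ serves as the effective inverse temperature of pattern $i$: it is the value at which the equidistant network retrieves with the same weight. In case (a) it always lies in $[\beta_{\min},\beta_{\max}]$. The theorem does not exclude additional minima that mix several patterns.

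For comparison, the condition of [4], imposed on all patterns, reads

$$\beta_{\min}\ge \tfrac2N+\ln\big(2N(N-1)\beta\|x\|^2\big).$$

Theorem 1 halves the leading term, removes the dependence on the norm, and is exact for each $N$. The proof is given in Appendix B. It uses only distances, so it also applies to mean shift on an equal-weight Gaussian mixture with arbitrary centres and covariance $I/\beta$.

**Lowest inverse temperature at a given norm**

A designer who is free to place the patterns faces the opposite problem.

**Theorem 2.** *Let $N\ge4$ and $0.9\le\omega<1$. Consider $N$ patterns of norm at most $R$, in any dimension. If each pattern is retrieved by some fixed point with weight at least $\omega$, then*

$$\beta R^2\ \ge\ \frac{N-1}{N}\,B\big(\max(\omega,p_c)\big).\tag{4}$$

*Equality forces the patterns to form a regular simplex of radius $R$ centred at the origin. Conversely, this simplex has such fixed points whenever (4) holds, and they are local minima when (4) is strict.*

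For fixed $\omega$ and large $N$, the right-hand side is $\frac{N-1}N\beta_c$, whatever the value of $\omega$. The proof is given in Appendix C.

## 3 Validation on explicit networks

The examples in this section are treated analytically, with details in Appendix D. Let $C_\omega(\beta,d)$ be the largest number of unit patterns in $\mathbb R^d$ that can each be retrieved by a local minimum with weight at least $\omega$. Let $C_\omega(\beta)=\sup_dC_\omega(\beta,d)$.

**Phase transition in MHN with random patterns**

A simplex needs $N-1$ dimensions. Theorem 1 tolerates unequal distances, so random binary patterns achieve the same performance in far fewer.

**Corollary 3.** *Fix $\omega\in[0.9,1)$. As $\beta\to\infty$,*

$$C_\omega(\beta)=(1+o(1))\,\frac{e^{\beta-1}}{\beta}.$$

*The same formula holds for $C_\omega(\beta,d)$ whenever $d/\beta^3\to\infty$.*

**Phase transition in MHN with polygonal patterns**

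Theorem 2 fails if too little weight is demanded. Take the four patterns $(\pm1,\pm1)/\sqrt2$. Each coordinate $m=\sqrt2\,\xi_l$ evolves by $m'=\tanh(\beta m/2)$. At $\beta=\frac{10}3\ln2<2.32$, the values $m=\pm0.6$ are stable, so each pattern has a minimum of weight $0.64$. By (2), the regular tetrahedron needs $\beta\ge\frac34\beta_c>2.4$ to have any fixed point of weight above $1/2$. The best spherical code is thus not always the best memory.

This effect persists for large $N$.

**Proposition 4.** *For $1/2<\omega<e^{-1/2}$, unions of mutually orthogonal regular polygons give*

$$\liminf_{\beta\to\infty}\frac{C_\omega(\beta)}{e^{\beta-1}/\beta}\ \ge\ \frac{e^{-1/2}}{\omega}>1,$$

*whereas equidistant unit patterns store at most $(1+o(1))e^{\beta-1}/\beta$ patterns at this weight.*

## 4 Conclusion

The equidistant network bounds the phase transition of general MHNs from two sides. For $N\ge4$ equal-norm patterns, its critical value is the exact separation that guarantees retrieval. In practice, it suffices to choose $\beta>2\beta_c(N)/\delta^2$, where $\delta$ is the smallest distance between two patterns. At a given norm and a required weight of at least $0.9$, no network retrieves at a higher temperature than the centred simplex.

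The smallest weight for which the simplex remains optimal at large $N$ lies between $e^{-1/2}\approx0.607$ and $0.9$, and is not determined here. The case $N=3$ is not covered by our estimates.

## References

[1] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

[2] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168, 2017.

[4] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[5] F. Koulischer, C. Goemaere, T. Van Der Meersch, J. Deleu and T. Demeester. Exploring the temperature-dependent phase transition in modern Hopfield networks. arXiv:2311.18434.

[6] P. Tiňo. Bifurcation structure of equilibria of iterated softmax. *Chaos, Solitons & Fractals* 41, 2009.

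[7] R. S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Process. Appl.* 35, 1990.

[8] H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* 49, 2013.

[9] F. R. Villatoro. Basin-preserving discretizations of modern Hopfield retrieval dynamics: energy cells, dissipation, and the attention limit. arXiv:2608.21304.

[10] Likelihood estimation of Gaussian mixtures with one mode per component. arXiv:2612.40592.

[11] C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132, 2024.

[12] V. M. Schimmenti and M. Ciarchi. A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757.

[13] J. Y.-C. Hu, D. Wu and H. Liu. Provably optimal memory capacity for modern Hopfield models: transformer-compatible dense associative memories as spherical codes. *NeurIPS*, 2024.

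## A Estimating the Critical Parameters

On $(1/N,1)$, the derivative $B'(P)$ has the sign of

$$h(P)=\frac{P-1/N}{P(1-P)}-\ln\frac{nP}{1-P},\qquad\text{where}\qquad h'(P)=\frac{(P-1/N)(2P-1)}{P^2(1-P)^2}.$$

Since $h(1/N)=0$ and $h(1^-)=\infty$, the function $h$ changes sign exactly once, at $p_c$. The inequality $h(P)\ge0$ is the last relation in (2).

Next, $h(5/8)=\frac83-\frac{64}{15N}-\ln\frac{5(N-1)}3$. This equals $1.6-\ln5<0$ at $N=4$ and decreases for $N\ge4$. Hence $p_c>5/8$. Writing $q_c=1-p_c$, we obtain

$$\beta_c=\frac{n}{Np_cq_c}>\frac34\cdot\frac{64}{15}=3.2.$$

Finally, $\beta_c\ge\ln n$ and $\beta_cq_c=n/(Np_c)$, so $q_c\to0$ and $\beta_cq_c\to1$. The identity $\beta_c(1-Nq_c/n)=\ln(np_c/q_c)$ becomes $\beta_c=\ln N+\ln\beta_c+1+o(1)$, which gives (3).

## B Comparing a General Network with the Equidistant One

This appendix proves Theorem 1 for $i=1$. The indices $j,k$ run over $2,\dots,N$, and $q=1-p_1$. Put

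$$y_j=\sqrt\beta\,(x_j-x_1),\qquad D_j=D_{1j}=\tfrac12\|y_j\|^2,\qquad G_{jk}=y_j^Ty_k=D_j+D_k-D_{jk}.$$

As the norms are equal, the weights $p'=p(Xp)$ satisfy

$$\ln\frac{p_j'}{p_1'}=-D_j+\sum_kG_{jk}p_k.\tag{5}$$

We use the standard dual free energy (see [12]), $F(p)=\sum_{i=1}^Np_i\ln p_i+\frac12p^TDp$. In the coordinates $p_2,\dots,p_N$,

$$\partial_jF=\ln\frac{p_j}{p_1}+D_j-\sum_kG_{jk}p_k.\tag{6}$$

Fixed points thus correspond bijectively to critical points of $F$.

Let $Y$ have columns $y_j$, and let $\Sigma_{jk}=p_j\delta_{jk}-p_jp_k$. The two Hessians are $\nabla^2F=\Sigma^{-1}-Y^TY$ and $\nabla^2E=I-Y\Sigma Y^T$. One is positive definite exactly when the other is.

The function $F$ and formula (6), with $G_{jk}=D_j+D_k-D_{jk}$, make sense for every symmetric matrix $D$ with zero diagonal, Euclidean or not.

**A barrier around the pattern**

We need one published result on the mean-field Potts model [7]. For $n\ge3$ and $0\le\gamma<\gamma_n:=\frac{n-1}{n-2}\ln(n-1)$, every probability vector $r\in\mathbb R^n$ satisfies

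$$\sum_jr_j\ln(nr_j)\ge\gamma\big(\|r\|^2-1/n\big).\tag{7}$$

**Lemma B1.** *Let $p_c\le P<1$. Let $D$ be symmetric with zero diagonal, with off-diagonal entries at least $B(P)$ and not all equal to $B(P)$. Then $\sum_jp_j\,\partial_jF>0$ at every positive probability vector $p$ with $p_1=P$.*

*Proof.* Let $b=B(P)$ and $r_j=p_j/q$. By (6),

$$\frac1q\sum_jp_j\partial_jF=\ln\frac qP+\sum_jr_j\ln r_j+(P-q)\sum_jr_jD_j+q\sum_{j,k}r_jr_kD_{jk}.$$

Since $P>q$, replacing all off-diagonal entries of $D$ by $b$ strictly lowers this expression. Using $b(P-q/n)=\ln(nP/q)$, the lowered value is

$$\sum_jr_j\ln(nr_j)-qb\big(\|r\|^2-1/n\big).$$

By (2), $qb<8n/(5N)$. For $n=3$ this bound is $1.2<2\ln2=\gamma_3$. For $n\ge4$ it is below $1.6<\frac32\ln3\le\gamma_n$. So (7) applies. ∎

Let $\Omega$ be the set of positive probability vectors with $p_1>p_c$. Suppose that Lemma B1 applies with $P=p_c$, and consider the auxiliary flow

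$$\dot p_j=-p_j\,\partial_jF .\tag{8}$$

The lemma gives $\dot q<0$ when $q=q_c$. On $\Omega$ we have $\partial_jF=\ln p_j+O(1)$, so small coordinates increase. Every forward orbit from $\Omega$ thus stays in $\Omega$, with its coordinates bounded away from zero.

Since $F$ decreases strictly away from critical points, the limit points of the orbit are critical. By the lemma they lie in $\Omega$. In particular, $F$ has a critical point in $\Omega$.

**Stability**

Until part (b), assume $\beta_{\min}>\beta_c$. Define a comparison matrix $\bar D$ by keeping every $D_{1j}$ and replacing $D_{jk}$ by $\beta_c$ for $j\ne k$. Let $\bar G$ and $\bar F$ be the associated objects. Then $G\le\bar G$ entrywise, and Lemma B1 applies to both $D$ and $\bar D$ with $P=p_c$.

**Lemma B2.** *At every critical point $p\in\Omega$ of $F$, the Hessian is positive definite.*

*Proof.* The idea is to convert an unstable direction into a violation of the barrier for $\bar F$.

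Put $c=1/p_1<1.6$, $M_{jk}=G_{jk}-c$ and $\bar M_{jk}=\bar G_{jk}-c$. We claim that

$$\bar M_{jk}>1.6,\qquad -5\bar M_{jk}\le M_{jk}\le\bar M_{jk}.\tag{9}$$

Indeed, let $s=D_j+D_k>2\beta_c$. Then $\bar M_{jk}\ge s-\beta_c-c>1.6$. The Cauchy–Schwarz inequality gives $G_{jk}\ge-s$. Therefore

$$5\bar M_{jk}+M_{jk}\ge4s-5\beta_c-6c>3\beta_c-6c>0.$$

The Hessian has entries $\delta_{jk}/p_j-M_{jk}$. Suppose it is not positive definite. Then $\sum_kM_{jk}p_kv_k=\lambda v_j$ for some real $v\neq0$ and $\lambda\ge1$. Set $z_j=e^{\tau|v_j|}$, with $\tau>0$ chosen so that $\sum_jp_jz_j=q_c$. Then

$$\ln z_j\le\sum_k|M_{jk}|\,p_k\ln z_k.$$

Define $\tilde p_j=p_jz_j$ and $\tilde p_1=p_c$, and let $t=1-p_c/p_1=c\sum_kp_k(z_k-1)$. Subtracting $\partial_jF(p)=0$ from $\partial_j\bar F(\tilde p)$ gives

$$\begin{aligned}\partial_j\bar F(\tilde p)&=\ln z_j-\ln(1-t)-t-\sum_kp_k(\bar M_{jk}z_k-M_{jk})\\&\le-\ln(1-t)-t-\sum_kp_kW_{jk},\end{aligned}\tag{10}$$

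where $W_{jk}=\bar M_{jk}z_k-M_{jk}-|M_{jk}|\ln z_k$. We bound $W_{jk}$ using (9) and $z=z_k\ge1$.

- If $M_{jk}\ge0$, then $W_{jk}/\bar M_{jk}\ge z-1-\ln z\ge(z-1)^2/(2z)$.
- If $M_{jk}<0$, then $W_{jk}/\bar M_{jk}\ge\min(z,\ z+5-5\ln z)\ge0.3(z-1)$. The last step holds because $0.7z+5.3-5\ln z$ has minimum $10.3-5\ln(50/7)>0$.

In both cases $W_{jk}\ge0.48\,(z_k-1)^2/z_k$. On the other hand, Cauchy–Schwarz and (2) give

$$-\ln(1-t)-t\le\frac{t^2}{2(1-t)}=\frac{\big(\sum_kp_k(z_k-1)\big)^2}{2p_1p_c}\le\frac{q_c}{2p_c^2}\sum_kp_k\frac{(z_k-1)^2}{z_k},$$

and $q_c/(2p_c^2)<0.48$. So (10) yields $\partial_j\bar F(\tilde p)\le0$ for every $j$, contradicting Lemma B1. ∎

**Proof of part (a)**

*Uniqueness.* By Lemma B2, every critical point in $\Omega$ is asymptotically stable for (8). Each orbit has such a point in its limit set, and hence converges to it. The basins are open and disjoint, and they cover the connected set $\Omega$. There is therefore exactly one critical point in $\Omega$, and it is a non-degenerate minimum. Lemma B1 excludes critical points with $p_1=p_c$.

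*Weight.* If $B(p_1)\le\beta_{\min}$, Lemma B1 forces every off-diagonal entry of $D$ to equal $B(p_1)$. This gives the inequality and its equality case.

*Convergence.* We use a monotone comparison. Let $\bar p\in\Omega$ be a critical point of $\bar F$, and put $\bar u_j=\bar p_j/\bar p_1<1$. For any probability vector with $p_1>0$, put $u_j=p_j/p_1$, so that $1/p_1=1+\sum_ku_k$. By (5) and $G\le\bar G$,

$$\frac1{p_1}\ln\frac{u_j'}{\bar u_j}\le-D_j-\ln\bar u_j+\sum_k\big(D_k-\bar D_{jk}-\ln\bar u_j\big)u_k .$$

The coefficient of every $u_k$ is positive, and the right-hand side vanishes at $u=\bar u$. The box $0\le u\le\bar u$ is therefore invariant under the update.

The starting state $x_1=Xe_1$ corresponds to $u=0$, so all its iterates have $p_1\ge\bar p_1>p_c$. They remain in the convex hull of the patterns, and by (1) their limit points are fixed points. Uniqueness then gives convergence to the retrieval state. ∎

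**Proof of part (b)**

Let $p$ be a critical point with $p_1=P\ge p_c$, and suppose that $\beta_{\max}<b:=B(P)$. Put

$$a_j=b-D_j>0,\qquad m=\sum_jp_ja_j,\qquad\psi(v)=\ln v-bv.$$

The function $\psi$ is strictly concave with its maximum at $1/b$, and $\psi(P)=\psi(q/n)$. Hence $s:=bq/n<1<S:=bP$.

Inserting $D_{jk}\le b$ for $j\ne k$ into $\partial_jF=0$ gives

$$t_j:=\psi(p_j)-\psi(q/n)\ge Pa_j-m.\tag{11}$$

Write $p_{\min}=\min_jp_j=(1-\varepsilon)q/n$. At the minimising index, $t_j=\ln(1-\varepsilon)+s\varepsilon\le-(1-s)\varepsilon$. So (11) implies $m>(1-s)\varepsilon$.

Concavity gives $\sum_jt_j\le0$, and the maximum of $\psi$ gives $t_j\le s-1-\ln s$. Using (11) again,

$$(P-q)(1-s)\varepsilon<(P-q)m\le\sum_jp_jt_j\le\sum_j(p_j-p_{\min})t_j\le\varepsilon q\,(s-1-\ln s).$$

It follows that $\varepsilon>0$ and

$$P(1-s)<-q\ln s.\tag{12}$$

However, the last relation in (2) says precisely that $P(1-s)\ge q(S-1)$. It remains to see that $S\ge1-\ln s$.

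The function $\phi(v)=v-\ln v$ increases on $[1,\infty)$, and $\phi(S)=\phi(s)$. The inequality $\phi(1-\ln s)\le\phi(s)$ is equivalent to $e^{1-s}\le1-\ln s$, which holds term by term as power series in $1-s$. Thus $S\ge1-\ln s$, contradicting (12). ∎

## C Optimality of the Centred Simplex

This appendix proves Theorem 2. The converse statement follows from Section 2 and Theorem 1, since the centred simplex has $\beta_{\rm eff}=\beta R^2N/n$.

For the lower bound, rescale so that $\beta=1$. Define

$$P_0=\max(\omega,p_c),\quad q_0=1-P_0,\quad \sigma=\frac{q_0}n,\quad \alpha=\frac1{P_0-\sigma}\in(1,2),\quad \kappa=\frac nN-2q_0 .$$

**Reduction to an inequality on weights**

Let $\bar x$ be the mean pattern. The average of $x_i^T\bar x$ is $\|\bar x\|^2$, so we may assume $x_1^T\bar x\ge\|\bar x\|^2$. Let $\xi$ be a fixed point with $p_1\ge\omega$, and put $q=1-p_1\le0.1$. Define

$$\Phi(p)=\sum_{j\ge2}\Big(\frac\kappa n+p_j\Big)\ln\frac{p_1}{p_j}.$$

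We have $\ln(p_1/p_j)=\xi^T(x_1-x_j)$, $\xi=Xp$ and $\kappa N/n=2/\alpha-1$. Hence

$$\Phi(p)=(2/\alpha-1)\,\xi^T(x_1-\bar x)+\xi^T(x_1-\xi).$$

With $\zeta=\alpha\xi-x_1$, expanding gives

$$\begin{aligned}\|x_1\|^2-\alpha^2\Phi(p)&=\|\zeta\|^2+(2-\alpha)(\zeta+x_1)^T\bar x\\&\ge\|\zeta\|^2+(2-\alpha)\big(\zeta^T\bar x+\|\bar x\|^2\big)\ge0 .\end{aligned}\tag{13}$$

The last quadratic form is positive definite, so equality requires $\zeta=\bar x=0$.

At $p^0=(P_0,\sigma,\dots,\sigma)$, the identities $\kappa+q_0=n/(N\alpha)$ and $B(P_0)=\alpha\ln(P_0/\sigma)$ give $\alpha^2\Phi(p^0)=\frac nNB(P_0)$. It therefore suffices to show that $\Phi(p)\ge\Phi(p^0)$.

**Expansion around the equidistant weights**

Write

$$\Phi(p)=\chi(q)-\sum_j(\kappa/n+p_j)\ln p_j,\qquad\chi(q)=(\kappa+q)\ln(1-q).$$

We expand around $p^0$ and bound three contributions.

*The linear term.* It equals

$$\frac1\alpha\Big(B(P_0)-\frac{n}{NP_0q_0}\Big)(q-q_0).$$

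By (2), this vanishes if $P_0=p_c$. Otherwise $P_0=\omega$, so $q\le q_0$, and the bracket is non-positive by (2). In both cases the term is non-negative.

*The remainder of $\chi$.* On $[0,0.1]$,

$$\chi''(q)=-\frac2{1-q}-\frac{\kappa+q}{(1-q)^2}>-3.6 .$$

This remainder is therefore at least $-1.8(q-q_0)^2$.

*The remainder of the sum.* Put $s_j=p_j/\sigma$, $f(s)=s-1-\ln s$ and $g(s)=s\ln s-s+1$. This remainder is exactly

$$\sigma\sum_j\Big(\frac\kappa{q_0}f(s_j)-g(s_j)\Big).\tag{14}$$

Every $s_j$ is at most $T=\max(10,\,0.1/\sigma)$. Let $\rho=g(T)/f(T)>1$. The function $\rho f-g$ has a double zero at $1$, vanishes at $T$, and has second derivative $(\rho-s)/s^2$. It is thus convex up to $\rho$ and concave afterwards, so $g\le\rho f$ on $(0,T]$. Moreover,

$$\rho=\ln T-1+\frac{\ln^2T}{f(T)}\le\ln T-0.2,$$

because $\ln^2T/f(T)$ is decreasing and is below $0.8$ at $T=10$.

Next, $n/(Nq_0)\ge\ln(9T)$. For $T=10$ this holds because $n/(Nq_0)\ge7.5$. Otherwise, (2) gives

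$$\frac n{Nq_0}\ge P_0B(P_0)\ge\ln\frac{P_0}\sigma\ge\ln(9T).$$

Consequently $\kappa/q_0-\rho\ge\ln9-1.8>0.39$. By Jensen's inequality and the bound $f(y)\ge(y-1)^2/(2\max(1,y))$, the expression (14) is at least

$$0.39\,\sigma\sum_jf(s_j)\ge0.39\,q_0f(q/q_0)\ge\frac{0.39\,(q-q_0)^2}{2\max(q,q_0)}\ge1.95\,(q-q_0)^2 .$$

Adding the three contributions gives $\Phi(p)\ge\Phi(p^0)$, with equality only at $p=p^0$. This proves (4).

**The equality case**

Equality in (4) forces $\bar x=0$ in (13), so the argument applies to every pattern. Each $x_i$ then has norm $R$, and its fixed point is $x_i/\alpha$, with weights $P_0,\sigma,\dots,\sigma$. Thus $x_i^T(x_i-x_j)=\alpha\ln(P_0/\sigma)$ for all $j\ne i$, and the simplex is regular. ∎

## D Computing the Capacities

**Proof of Corollary 3**

For large $N$ we have $p_c>\omega$. Theorem 2 and (3) then give $\beta\ge\ln N+\ln\ln N+1+o(1)$, which is the upper bound.

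For the lower bound, fix $\varepsilon\in(0,1)$ and take $N=\lfloor(1-\varepsilon)e^{\beta-1}/\beta\rfloor$. By (3), $\beta_c=\beta+\ln(1-\varepsilon)+o(1)$.

Draw the patterns uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, all inner products between distinct patterns are at most $3\sqrt{\beta/d}$, except with probability at most $N^2e^{-9\beta/2}\to0$. If $d/\beta^3\to\infty$, then $\beta_{\min}\ge\beta-o(1)>\beta_c$, and Theorem 1(a) applies. ∎

**Proof of Proposition 4**

Equidistant unit patterns satisfy $\beta_{\rm eff}\le\beta N/n$, because their sum has non-negative squared norm. A fixed point of weight above $1/2$ requires $\beta_{\rm eff}\ge\beta_c$. The claim about equidistant patterns thus follows from (3).

For the construction, define for $a>0$

$$\vartheta(a)=\sum_{j\in\mathbb Z}e^{-aj^2},\qquad\mu(a)=\frac1{\vartheta(a)}\sum_{j\in\mathbb Z}aj^2e^{-aj^2}.$$

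Differentiating Jacobi's identity $\vartheta(a)=\sqrt{\pi/a}\,\vartheta(\pi^2/a)$ gives $\mu(a)=\frac12-\mu(\pi^2/a)<\frac12$. Fix $a$ with $\vartheta<1/\omega$, and fix $0<\gamma<\vartheta e^{-1-\mu}$.

Let $m=\lfloor\pi\sqrt{2\beta/a}\rfloor$. Store $\lfloor\gamma e^\beta/(\beta m)\rfloor$ regular $m$-gons, inscribed in the unit circles of mutually orthogonal planes. Then $N\sim\gamma e^\beta/\beta$, and all patterns are equivalent under symmetry.

*Existence of a fixed point.* Consider the states $\xi=(1-y/\beta)x_1$ with $0\le y\le1+\mu$. Index the polygon of $x_1$ by $-m/2<j\le m/2$. Its vertices have weights $e^{-(1-y/\beta)d_j}$ relative to $x_1$, where

$$d_j=\beta\big(1-\cos(2\pi j/m)\big)\to aj^2,\qquad d_j\ge4aj^2/\pi^2 .$$

Every other pattern has relative weight $e^{y-\beta}$. By symmetry, the update preserves the line through $x_1$. By dominated convergence, uniformly in $y$,

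$$p_1\to\frac1\vartheta>\omega,\qquad y'=\sum_{l=1}^Np_lD_{1l}\to\mu+\frac{\gamma e^y}{\vartheta}.$$

The limit exceeds $y$ at $y=0$ and is below $y$ at $y=1+\mu$. For large $\beta$ there is therefore a fixed point in between.

*Stability.* At this fixed point, symmetry makes $\beta\operatorname{Cov}_p(x)$ block diagonal. Its eigenvalues are bounded as follows.

- Along $x_1$, the eigenvalue is at most $\beta^{-1}\sum_lp_lD_{1l}^2\le\gamma e^{1+\mu}/\vartheta+o(1)$.
- Along the tangent to the polygon of $x_1$, it is at most $2\sum_jp_jd_j=2\mu+o(1)$.
- In every other plane, the eigenvalues are at most $\beta me^{y-\beta}=o(1)$.

All three bounds are eventually below one, so the fixed point is a local minimum.

Letting $\gamma\uparrow\vartheta e^{-1-\mu}$ gives $\liminf C_\omega(\beta)\,\beta e^{1-\beta}\ge\vartheta e^{-1/2}$. Since $\vartheta(a)$ takes every value in $(1,\infty)$, we may let $\vartheta\uparrow1/\omega$, which completes the proof. ∎
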